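# No-Regret Caching against Reactive Requests: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We study integral caching with update costs when requests may depend on which earlier requests were hits. Known no-regret guarantees with update costs assume that the request sequence is fixed in advance. We determine the price of removing this assumption. A cache with $k$ slots can no longer be no-regret: with one request per timeslot, its minimax regret is $\Theta(\sqrt{kT}+T/\sqrt k)$. However, $\Theta(\sqrt k)$ spare slots are necessary and sufficient to restore $O(\sqrt T)$ regret, however long the horizon and however large the catalog. For batched requests the threshold is $\sqrt{2k\ln g}+O(\sqrt k+\ln g)$, where $g\ge1$ is the smaller of the maximum request multiplicity and the cost of a prefetch measured in misses. Our main tool is a rounding scheme that never prefetches and never exceeds its capacity. It carries the regret bounds of fractional mirror descent over to reactive requests, with a loss of about one percent.

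## 1 Introduction

A cache answers some requests faster than others, so its clients can tell hits from misses. Clients act on this information. They retry slow requests, change the quality of a video, move to another replica, or probe the cache deliberately.

No-regret policies were introduced to obtain guarantees that need no model of the requests. Paschos et al. [2] obtained $O(\sqrt T)$ regret for a cache that stores fractions of files. Si Salem, Neglia, and Ioannidis [1] extended this to batches of requests, and to integral caches that pay for their updates. Their integral guarantee requires an *oblivious* adversary, and their rounding schemes show why. Drawing a fresh cache state in every timeslot keeps the state secret, but has linear update cost. Reusing one random seed makes updates cheap, but every hit or miss then reveals something about the seed.

Their cost model leaves room for a third option, because a file that has just been requested can be inserted for free. The bits of the state that the clients learn are exactly the bits that the cache can redraw at no cost. The obstacle is the capacity constraint, through which a hit on one file is evidence about the others.

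We keep the model of [1], with two changes:

1. The adversary is *reactive*: it sees which of its requests were hits.
2. The cache may have $a\ge0$ spare slots beyond the $k$ slots of the static benchmark.

We obtain three results. First, we give a rounding scheme with zero update cost that preserves the performance of fractional mirror descent against reactive adversaries. The number of spare slots it needs does not depend on the horizon, the catalog size, or the batch size.

Second, we locate the threshold for no-regret caching. Let a miss cost $1$, let a prefetch cost $w'\ge1$, let $h$ be the maximum multiplicity of a file in a batch, and put $g=\min\{h,w'\}$. The least number $a^*$ of spare slots that permits sublinear regret on every catalog satisfies
$$\max\Big\{\tfrac1{80}\sqrt k,\ \sqrt{2k\ln g}-5\sqrt k\Big\}<a^*\le\sqrt{2k\ln g}+11\sqrt k+5\ln g+80 .$$
Thus $a^*=\Theta(\sqrt k)$ for bounded $g$, and $a^*\sim\sqrt{2k\ln g}$ when $1\ll\ln g\ll k$.

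Third, we determine the minimax regret of a cache without spare slots, up to universal constants. It is linear in $T$, so the obliviousness assumption in [1] cannot be removed by any policy of the same capacity.

Section 2 reviews earlier work and Sec. 3 defines the model. Section 4 presents the rounding schemes and Sec. 5 the lower bounds. Section 6 combines them. The proofs are in the appendices.

## 2 Related work

Regret was proposed as a metric for caching by Paschos et al. [2]. Bhattacharjee et al. [3] showed that $\Theta(\sqrt{kT})$ is the right order for single requests. Mukhopadhyay and Sinha [4] accounted for switching costs, and Carra and Neglia [5] obtained logarithmic time per request with a capacity constraint that holds in expectation. Rounding a fractional cache with a constant-factor loss in movement goes back to Blum, Burch, and Kalai [6]. By recent work of Anari et al. [7] and of Cesari and Colomboni [8], a constant factor is possible even with a fixed random seed. All of these movement guarantees concern inputs that do not depend on the random choices of the cache.

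At the other extreme, an adversary that sees the entire state removes the advantage of randomization in paging [9]. It also forces linear regret in learning with switching costs; see [10]. Our adversary lies between these two cases. To our knowledge, the regret of a cache with update costs has not been determined against it.

The closest techniques come from streaming. Redrawing the membership of a key at each occurrence, and thinning the sample when it grows too large, appear in the sampler of Chakraborty et al. [11]. Hassidim et al. [12] protect internal randomness by differential privacy. Cohen et al. [13] combine these ideas by thinning when a noisy estimate of the sample size is large, and our audit step follows this pattern. Their size budget grows polylogarithmically with $T$. Likewise, independent redrawing and a union bound over time give a caching policy with $O(\sqrt{k\ln T}+\ln T)$ spare slots. Neither approach gives a no-regret guarantee for a cache of fixed size, which reaches its capacity again and again in a long run. We handle this with a one-sided invariant that does not deteriorate over time.

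## 3 System description

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $N$ | catalog size | $R,\ h$ | batch size, maximum multiplicity |
| $k$ | benchmark capacity | $w_i,\ w_i'$ | service and update costs |
| $K=k+a$ | cache capacity | $x_t,\ z_t$ | fractional and integral states |
| $\lvert y\rvert$ | $\sum_i y_i$ | $v(p)$ | $p(1-p)$ |

**Cache and Requests.** In timeslot $t\le T$ the cache is in a state $z_t\in\{0,1\}^N$. The constraint $|z_t|\le K$ must hold with probability one, and slots may be left empty. A batch $r_t\in\{0,\dots,h\}^N$ with $|r_t|=R\ge h$ then arrives. A policy chooses $z_{t+1}$ from the past and its private randomness, and it may know $T$.

**Service and Update Costs.** As in [1], the costs in a timeslot are
$$f_{r_t}(z_t)=\sum_i w_ir_{t,i}(1-z_{t,i}),\qquad \mathrm{UC}_t=\sum_{i:\,r_{t,i}=0}w_i'\,(z_{t+1,i}-z_{t,i})^+ ,$$
and the initial state is free. We call the insertion of an unrequested file a *prefetch*. We assume $0<w_{\min}\le w_i\le w_{\max}$. Costs are *uniform* if $w_i=1$ and $w'_i=w'\in[1,\infty]$ for all $i$. The value $w'=\infty$ forbids prefetching.

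**Reactive Adversaries and Regret.** A reactive adversary knows the policy. It chooses $r_t$ from its own randomness, its earlier batches, and the bits $z_{s,i}$ with $s<t$ and $r_{s,i}>0$. We use the extended regret of [1]:
$$\mathrm{Reg}_T=\sup_{\text{reactive adversaries}}\mathbb E\Big[\sum_{t=1}^T\big(f_{r_t}(z_t)+\mathrm{UC}_t\big)-\min_{z\in\{0,1\}^N,\,|z|=k}\ \sum_{t=1}^Tf_{r_t}(z)\Big].$$
The benchmark is evaluated on the requests that were actually made.

**Fractional Policies.** A fractional policy chooses $x_t\in\mathcal X=\{x\in[0,1]^N:|x|=k\}$ as a deterministic function of past batches. Its *movement* is $M=\frac12\sum_{t\le T}\|x_{t+1}-x_t\|_1$. It has *free updates* if $x_{t+1,i}\le x_{t,i}$ whenever $r_{t,i}=0$.

We use the following results of [1, Secs. 4.4, 4.5, 5]. Online gradient descent (OGD) and neg-entropy mirror descent ($\mathrm{OMD}_{\rm NE}$) have free updates. With the learning rates given there, their regrets on every request sequence are at most
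$$\mathcal B_{\rm OGD}=w_{\max}\sqrt{hRk(1-k/N)T},\qquad \mathcal B_{\rm NE}=w_{\max}hk\sqrt{2T\ln(N/k)} .$$

## 4 Integral Caching with Spare Slots

Both of our schemes have a parameter $G\ge1$, and both store at most $k+\bar a(G)$ files, where
$$\bar a(G)=\sqrt{2k\ln G}+11\sqrt k+5\ln G+80 .$$
They use the constants
$$u=\sqrt k,\quad \mu=k+u,\quad L=(\sqrt{\ln G}+4)^2,\quad \delta=e^{-L},\quad B=\sqrt{2\mu L}+L,\quad \beta=1+B/\mu .$$
Both aim to store file $i$ with the slightly inflated probability $\psi(x_{t,i})$, where
$$\psi(p)=p+v(p)/u .$$
The inflation uses at most $\sqrt k$ slots. The extra hits it earns will pay for enforcing the capacity constraint.

### 4.1 Rounding without Prefetching

Algorithm 1 maintains the state $z$ and a vector $y$ of target probabilities. It divides its operations into *epochs*. Each epoch has two counters $D$ and $V$, and a secret number $W$.

---

**Algorithm 1: Audited rounding**

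Let $\lambda=\min\{1,L/u\}$. *Opening an epoch* sets $D=V=0$ and $W=\delta$.

**Probe$(i)$.** Add $y_i-z_i$ to $D$. Set $y_i=z_i=0$.

**Lower$(i,p)$**, for $p\le y_i$. If $y_i>0$, set $z_i=0$ with probability $1-p/y_i$. Add $y_i-p$ to $D$. Set $y_i=p$.

**Offer$(i,p)$**, for $y_i=0$.

1. If $D\ge u$ or $V\ge k/L$, run Audit and open a new epoch.
2. Put $W_1=\min\big\{1,\frac{We^\lambda}{1-p+pe^\lambda}\big\}$ and $W_0=\frac{W-pW_1}{1-p}$, with $W_0=W$ if $p=1$.
3. Let $c=1$ with probability $p\frac{1-W_1}{1-W}$, and let $c=0$ otherwise.
4. Set $z_i=c$, $y_i=p$, and $W=W_c$. Add $v(p)$ to $V$.

**Audit.** Raise an alarm with probability $\min\{1,\beta^{|z|-|y|-B}\}$. On an alarm, evict each file $i$ independently with probability $(1-y_i)(1-1/\beta)$, leave $y$ unchanged, and test again. Stop at the first test without an alarm.

**Main loop.** Start from $y=z=0$ and open an epoch. Call Offer$(i,\psi(x_{1,i}))$ for every $i$ to obtain $z_1$. After serving $r_t$:

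1. Call Probe$(i)$ for every requested file.
2. Call Lower$(i,\psi(x_{t+1,i}))$ for every other file.
3. Call Offer$(i,\psi(x_{t+1,i}))$ for every requested file. The result is $z_{t+1}$.

---

Each operation takes constant time, except that an alarm requires one pass over the cache.

**Theorem 1.** *Let $G=hw_{\max}/w_{\min}$, and apply Algorithm 1 to any fractional policy with free updates. Then $|z_t|\le k+\bar a(G)$ and $\mathrm{UC}_t=0$ for all $t$. For every $T$ and every reactive adversary,*
$$\mathbb E\sum_{t=1}^Tf_{r_t}(z_t)\le\mathbb E\sum_{t=1}^Tf_{r_t}(x_t)+\frac{w_{\min}}{100}\big(\mathbb EM+\sqrt k\big).$$

The proof is in Appendix A.2. It shows that the adversary's posterior on $z$ always has a *nonincreasing* density with respect to independent sampling with probabilities $y$. The offers are a Doob transform of independent coins, which caps their sum and respects this invariant. An alarm multiplies the posterior odds of each file by at most $\beta$, and the subsequent evictions cancel this factor. The invariant makes alarms rare, however long the adversary has been watching.

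**Corollary 1.** *Combined with OGD or $\mathrm{OMD}_{\rm NE}$, Algorithm 1 has $\mathrm{Reg}_T\le1.01\,\mathcal B+w_{\min}\sqrt k/100$, where $\mathcal B$ is $\mathcal B_{\rm OGD}$ or $\mathcal B_{\rm NE}$, respectively.*

The proof, in Appendix A.3, bounds the movement of the two policies.

### 4.2 Rounding with Prefetching

When $w'<h$, repairing a leak by prefetching is cheaper than letting the adversary exploit it. The next scheme replaces $h$ by $w'$ in the number of spare slots.

**Theorem 2.** *Let costs be uniform with $w'<\infty$, and let $K=k+\lfloor\bar a(w')\rfloor$. Every fractional policy can be rounded online, with $|z_t|\le K$, so that for every $T$ and every reactive adversary,*
$$\mathbb E\sum_{t=1}^T\big(f_{r_t}(z_t)+\mathrm{UC}_t\big)\le\mathbb E\sum_{t=1}^Tf_{r_t}(x_t)+32\,w'K\,\mathbb EM .$$

The scheme and its analysis are in Appendix A.4. It applies the optimal transport view of rounding from [1] to the adversary's posterior. We make no claim about its running time.

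## 5 Lower Bounds

Costs are uniform throughout this section. We first observe that free insertions are essential. If every insertion were charged, even $k/6$ spare slots would not be enough.

**Proposition 1.** *Let $R=h=1$, $N\ge2k$, and $a\le k/6$. There is a reactive adversary against which, for every policy, the expected regret plus the expected number of insertions is at least $T/16-1$.*

The proof is in Appendix B.1. The next theorem allows free insertions and shows that the order $\sqrt k$ is necessary.

**Theorem 3.** *If $a\le\sqrt k/80$ and $N\ge6(k+R)$, then every policy has*
$$\mathrm{Reg}_T\ge\frac{\min\{R,k\}}{840\sqrt k}\,T-\frac{\sqrt k}{100}.$$

The adversary, analyzed in Appendix B.2, does not depend on the policy. It requests a random sample of files. If it sees more hits than average, the other files are underrepresented in the cache, and it requests those next.

An adversary that can repeat requests does better. It probes with single requests and uses high multiplicity only when a miss is unusually likely.

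**Theorem 4.** *Let $g=\min\{h,w'\}$ and $0\le a\le\sqrt{2k\ln g}-5\sqrt k$. For all sufficiently large $N$, every policy has $\mathrm{Reg}_T=\Omega(T)$, with constants that do not depend on the policy.*

The proof is in Appendix B.3.

## 6 Optimality Regimes

**Theorem 5 (Square-root law).** *Let costs be uniform, fix $k$, $h$, and $R\ge h$, and put $g=\min\{h,w'\}$. Let $a^*$ be the least number of spare slots for which the minimax regret is $o(T)$ for every $N$. Then*
$$\max\Big\{\tfrac1{80}\sqrt k,\ \sqrt{2k\ln g}-5\sqrt k\Big\}<a^*\le\bar a(g).$$
*With $\lfloor\bar a(g)\rfloor$ spare slots, the minimax regret is $O(\sqrt T)$, uniformly in $N$.*

The lower bound is Theorems 3 and 4. For the upper bound we round OGD, whose movement is at most $\sqrt{kRT/h}$ (Appendix A.3). We use Theorem 1 if $h\le w'$, and Theorem 2 otherwise. Although the diversity ratio $R/h$ governs the choice of mirror map in [1], the batch size does not appear in these bounds on $a^*$.

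Our last result concerns caches with no spare slots.

**Theorem 6.** *Let costs be uniform, $a=0$, $h=1$, $R\le k$, $N\ge12k$, and $RT\ge k$. With universal constants, the minimax regret is*
$$\Theta\Big(\sqrt{kRT}+\frac{RT}{\sqrt k}\Big).$$
*It is attained by a policy that never prefetches.*

The first term is the cost of learning, and the second is the cost of being observed. The proof is in Appendix B.4.

## 7 Conclusions

When requests react to hits and misses, a cache cannot match the best static allocation of its own size. It can match one that is smaller by $\Theta(\sqrt k)$ files when multiplicities are bounded, and it can do so without prefetching.

Several questions remain. We have not determined the constant in front of $\sqrt k$ for bounded $g$, or the order of $a^*$ when $\ln g\gg k$. Our lower bounds also do not cover prefetches that are cheaper than misses, or the dependence on $w_{\max}/w_{\min}$.

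## References

[1] T. Si Salem, G. Neglia, S. Ioannidis. No-regret caching via online mirror descent. arXiv:2101.12588.

[2] G. Paschos, A. Destounis, L. Vigneri, G. Iosifidis. Learning to cache with no regrets. INFOCOM, 2019.

[3] R. Bhattacharjee, S. Banerjee, A. Sinha. Fundamental limits of online network-caching. arXiv:2003.14085.

[4] S. Mukhopadhyay, A. Sinha. Online caching with optimal switching regret. arXiv:2101.07043.

[5] D. Carra, G. Neglia. An online gradient-based caching policy with logarithmic complexity and regret guarantees. arXiv:2405.01263.

[6] A. Blum, C. Burch, A. Kalai. Finely-competitive paging. FOCS, 1999.

[7] N. Anari, A. Haqi, E. Ma. On rounding on the hypersimplex. arXiv:2606.00996.

[8] T. Cesari, R. Colomboni. Sharp normalized covariance bounds and constant-stretch correlated sampling on the hypersimplex. arXiv:2607.13990.

[9] S. Ben-David, A. Borodin, R. Karp, G. Tardos, A. Wigderson. On the power of randomization in on-line algorithms. Algorithmica 11, 1994.

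[10] J. Altschuler, K. Talwar. Online learning over a finite action set with limited switching. COLT, 2018.

[11] S. Chakraborty, N. V. Vinodchandran, K. Meel. Distinct elements in streams: an algorithm for the (text) book. ESA, 2022.

[12] A. Hassidim, H. Kaplan, Y. Mansour, Y. Matias, U. Stemmer. Adversarially robust streaming algorithms via differential privacy. NeurIPS, 2020.

[13] E. Cohen, E. Gribelyuk, J. Nelson, U. Stemmer. Adaptively robust resettable streaming. arXiv:2601.21989.

[14] T. Harris. A lower bound for the critical probability in a certain percolation process. Proc. Cambridge Philos. Soc. 56, 1960.

[15] B. Efron. Increasing properties of Pólya frequency functions. Ann. Math. Statist. 36, 1965.

[16] V. Strassen. The existence of probability measures with given marginals. Ann. Math. Statist. 36, 1965.

[17] V. Vatutin, V. Mikhailov. Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. Theory Probab. Appl. 27, 1982.

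## Appendix A. Integral Caching with Spare Slots

By conditioning on its randomness, we may assume that the adversary is deterministic.

### A.1 Preliminaries

The constants satisfy
$$L\ge16,\qquad GL^3\delta\le10^{-3},\qquad B\le2Lu,\qquad 5u+L+2+B\le\bar a(G).\tag{1}$$
Indeed, with $\sigma=\sqrt{\ln G}$ we have $GL^3\delta=(\sigma+4)^6e^{-8\sigma-16}\le4^6e^{-16}$. The third bound follows from $\mu\le2k$. For the last, use $\sqrt\mu\le u+\frac12$, $2+\sqrt{L/2}\le L/2$, and $L\le2\ln G+32$.

The map $\psi:[0,1]\to[0,1]$ is nondecreasing and 2-Lipschitz, and $\sum_i\psi(x_i)\le\mu$ for $x\in\mathcal X$. Also $v(\psi(p))=v(p)(1+\frac{1-p}u)(1-\frac pu)\le2v(p)$, so
$$\psi(p)-p\ge\frac{v(\psi(p))}{2u}.\tag{2}$$

Let $\pi_y$ be the law of independent bits with means $y_i$. For a set $I$ of files, put $Y_I=\sum_{i\in I}(z_i-y_i)$.

**Lemma 1.** *If $|y|\le\mu$, then $\mathbb E_{\pi_y}\beta^{Y_I-B}\le\delta$. The measure $\beta^{Y_I}\pi_y$ is proportional to the product law in which $y_i$ is replaced, for $i\in I$, by $\tilde y_i=\beta y_i/(1-y_i+\beta y_i)$. Moreover, $0\le\tilde y_i-y_i\le(\beta-1)v(y_i)$ and $v(\tilde y_i)\le\beta v(y_i)$.*

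*Proof.* Since $1+(\beta-1)y_i\le e^{(\beta-1)y_i}$, the logarithm of the expectation is at most
$$\mu(\beta-1-\ln\beta)-B\ln\beta=B-(\mu+B)\ln\Big(1+\frac B\mu\Big)\le-\frac{B^2}{2\mu+2B/3}\le-L .$$
The first inequality is the standard one behind Bernstein's bound. The second uses $B^2\ge2\mu L+BL$. The other statements follow directly from the formula for $\tilde y_i$. ∎

We call a random bit vector *subordinate to $y$* if its law is $\gamma\pi_y$ for a coordinatewise nonincreasing function $\gamma\ge0$.

**Lemma 2.** *Let $\xi$ be subordinate to $y$.*

1. *$\mathbb EF(\xi)\le\mathbb E_{\pi_y}F$ for every nondecreasing $F$.*
2. *Given the values of some coordinates, the others are subordinate to the corresponding part of $y$.*
3. *Let $\zeta_j=\xi_j\theta_j$, where the $\theta_j$ are fresh independent bits with means $\rho_j$. Then $\zeta$ is subordinate to $(y_j\rho_j)_j$.*

*Proof.* Part 1 is Harris's inequality [14]: under a product law, a nondecreasing function and a nonincreasing function have nonpositive covariance. For part 2, restrict $\gamma$.

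For part 3, the density of $\zeta$ is $\mathbb E[\gamma(\xi)\mid\zeta]$, computed as if $\xi\sim\pi_y$. In that computation, $\xi$ given $\zeta$ is distributed as the coordinatewise maximum $\zeta\vee\chi$, for a random vector $\chi$ whose law does not depend on $\zeta$. Hence the density is nonincreasing. ∎

### A.2 Proof of Theorem 1

After initialization only requested files are inserted, so $\mathrm{UC}_t=0$. The order of the operations ensures that $|y|\le\mu$ at all times. No audit occurs between the probes of a batch, so these probes read the true hit bits.

The *public history* lists the operations, their arguments, the bits read by probes, and the outcomes of alarm tests. It contains everything the adversary sees. It determines $y$, $D$, $V$, and the next operation.

**Step 1: the offers of one epoch.** For $p<1$,
$$W_0=\max\Big\{\frac{W-p}{1-p},\ \frac W{1-p+pe^\lambda}\Big\}.\tag{3}$$
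Thus $W_0$ and $W_1$ are nondecreasing in $W$, satisfy $W_0\le W\le W_1\le1$, and equal $1$ when $W=1$. Fix the arguments $\mathbf p=(p_1,\dots,p_m)$ of a sequence of offers. It follows that the value $W(\mathbf c)$ reached after outcomes $\mathbf c$ is nondecreasing in $\mathbf c$.

A single outcome $c$ has probability $\pi_p(c)(1-W_c)/(1-W)$. These factors telescope:
$$\Pr(\mathbf c)=\pi_{\mathbf p}(\mathbf c)\,\frac{1-W(\mathbf c)}{1-\delta}.\tag{4}$$
So $\mathbf c$ is subordinate to $\mathbf p$, and $W<1$ with probability one.

Let $S=\sum(c-p)$, summed over the offers made so far in the epoch. By (3), and because $W$ stays below $1$, each offer multiplies $W$ by at least
$$\frac{e^{\lambda c}}{1-p+pe^\lambda}\ge e^{\lambda(c-p)-\lambda^2v(p)} .$$
Here we used $e^s\le1+s+s^2$ for $s\le1$. Hence $\delta e^{\lambda S-\lambda^2V}<1$. Since $V\le k/L+\frac14$, we get
$$S\le L/\lambda+\lambda V\le A-1,\qquad\text{where }A=2u+L+2.\tag{5}$$

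The process $(A-S)/(1-W)$ is a supermartingale within the epoch. Given the entire past, its mean after the next offer is
$$\sum_{c:\,W_c<1}\pi_p(c)\,\frac{A-S-(c-p)}{1-W}\le\frac{A-S}{1-W},$$
because any omitted term is nonnegative by (5). The number of offers is bounded, so optional stopping gives $\mathbb E[A-S]\le A/(1-\delta)$ at the end of the epoch. Therefore, conditionally on the past at its opening, each epoch satisfies
$$\mathbb E\sum_{\text{offers}}(p-c)\le2A\delta.\tag{6}$$

**Step 2: the invariant.** We claim that, given the public history, $z$ is subordinate to $y$ after every operation and before every alarm test. This holds initially. Suppose that it holds at the opening of an epoch.

Fix a public history that ends within the epoch. Replay the epoch's operations nonadaptively, with the arguments that this history prescribes. Each hidden outcome consistent with the history has the same probability in the replay as in the real process. The true conditional law of $z$ is therefore its law in the replay, conditioned on the bits read by the probes.

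Divide the time of each file into *stays*. A stay begins at the opening of the epoch or at an offer, and it lasts until the file's next probe. A file that is awaiting an offer has $y_i=z_i=0$ and no current stay.

By the induction hypothesis and (4), the initial bits of all stays are jointly subordinate to their initial targets. Calls to Lower multiply these bits by independent coins and scale the targets by the means of those coins. By Lemma 2(3), the latest bits of all stays are subordinate to their latest targets. The probes reveal the latest bits of the finished stays, so Lemma 2(2) proves the claim within the epoch.

Now consider an alarm test, before which $z$ has law $\gamma\pi_y$. If there is no alarm, $\gamma$ is multiplied by a nonnegative nonincreasing function. If there is an alarm, the posterior is proportional to
$$\gamma(z)\,\min\{\beta^{-|z|},\beta^{-|y|-B}\}\,\pi_{\tilde y}(z),$$
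so $z$ is subordinate to $\tilde y$. File $i$ is then retained with probability $(1-y_i+\beta y_i)/\beta$. By Lemma 2(3), $z$ is again subordinate to $y$. The old value of $W$ is discarded after the audit, so the induction continues with the next epoch.

By Lemmas 1 and 2(1), each test raises an alarm with conditional probability at most $\delta$. Given an alarm, the expected number of evictions is at most $\sum_i(\tilde y_i-y_i)\le(\beta-1)\mu=B$. Hence every audit terminates almost surely and, given the public history before it,
$$\mathbb E[\text{evictions in the audit}]\le2B\delta.\tag{7}$$

**Step 3: capacity.** An audit stops only when $|z|-|y|<B$. Hence $|z|-|y|\le B+D+S$ throughout an epoch. The cache grows only at offers, and $D<u$ just after an offer. By (5) and (1),
$$|z|\le\mu+B+u+A\le k+\bar a(G).$$

**Step 4: the deficit.** Define
$$\Delta=\mathbb E\sum_{\text{probes}}(y_i-z_i),\qquad U=\mathbb E\sum_{\text{probes}}v(y_i),\qquad \Lambda=\mathbb E\sum_{\text{Lower calls}}(y_i-p),$$
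with all values taken just before the operation. Since $\psi$ is 2-Lipschitz, $\Lambda\le2\,\mathbb EM$. For each probe, let $q$ be the probability that $z_i=1$ given the public history. The invariant gives $q\le y_i$, and $\Delta=\mathbb E\sum(y_i-q)$.

Follow the quantity $|z|-|y|$. It starts at $0$, and its final mean is at most $0$ by the invariant. It changes as follows:

- A probe adds $y_i-z_i$.
- An offer adds $c-p$.
- An audit subtracts its number of evictions.
- A call to Lower adds $y_i-p$ and subtracts an eviction of probability at most $y_i-p$.

Let $J$ be the number of epochs. Taking expectations and using (6), (7), and $A+B\le4Lu$, we obtain
$$\Delta\le2(A+B)\delta\,\mathbb EJ\le8Lu\delta\,\mathbb EJ.\tag{8}$$

**Step 5: the number of epochs.** Match each offer with the next probe of the same file, or with the file's final target if there is no such probe. Since $v$ is 1-Lipschitz, $\mathbb E\sum_{\text{offers}}v(p)\le U+\Lambda+\mu$. The expected number of epochs that end with $V\ge k/L$ is therefore at most $(L/k)(U+\Lambda+\mu)$.

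Write the final value of $D$ in an epoch as $D'+D''$, where $D''=\sum_{\text{probes}}(q-z_i)$. Then $D'\ge0$, and the sum of $D'$ over all epochs has mean $\Delta+\Lambda$. The terms of $D''$ are martingale differences for the public history, and the epoch of a probe is known before the probe is made. So the sum of $(D'')^2$ over all epochs has mean $\mathbb E\sum v(q)\le U+\Delta$.

If $D\ge u$, then $2D'/u+4(D'')^2/k\ge1$. Altogether,
$$\mathbb EJ\le1+\frac Lk(U+\Lambda+\mu)+\frac{2(\Delta+\Lambda)}u+\frac{4(U+\Delta)}k\le3L\Big(1+\frac Uk+\frac{\Lambda+\Delta}u\Big).$$
Substituting in (8) gives $\Delta\le24L^2\delta\,(u+U/u+\Lambda+\Delta)$. By (1), $24L^2\delta\le1/(600G)$, and so
$$G\Delta\le\frac{u+U/u+\Lambda}{200}.\tag{9}$$

**Step 6: the cost.** With $y_{t,i}=\psi(x_{t,i})$, we have
$$f_{r_t}(z_t)-f_{r_t}(x_t)=\sum_iw_ir_{t,i}\big[(y_{t,i}-z_{t,i})-(y_{t,i}-x_{t,i})\big].$$
The weight $w_ir_{t,i}$ of a probe is determined before the probe and lies in $[w_{\min},Gw_{\min}]$. Since $q\le y_i$, inequalities (2) and (9) give
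$$\mathbb E\sum_t\big(f_{r_t}(z_t)-f_{r_t}(x_t)\big)\le w_{\min}\Big(G\Delta-\frac U{2u}\Big)\le\frac{w_{\min}}{100}\,(u+\mathbb EM).\qquad∎$$

### A.3 Proof of Corollary 1

The movement in a timeslot equals the total increase of the coordinates, and also their total decrease.

OGD adds $\eta w_ir_{t,i}$ to each coordinate, subtracts a common nonnegative amount, and clips to $[0,1]$. So $M\le\eta w_{\max}RT$. For $\eta=\sqrt{k(1-k/N)/(w_{\max}^2hRT)}$, this gives $M\le\sqrt{k(1-k/N)RT/h}$.

$\mathrm{OMD}_{\rm NE}$ sets $x_{t+1,i}=\min\{1,m\,x_{t,i}e^{\eta w_ir_{t,i}}\}$ for a normalizing factor $m$. We have $m\ge e^{-\eta w_{\max}h}$, since otherwise $|x_{t+1}|<k$. So $M\le\eta w_{\max}hkT$. For $\eta=\sqrt{2\ln(N/k)/(w_{\max}^2h^2T)}$, this gives $M\le k\sqrt{2T\ln(N/k)}$.

In both cases $w_{\min}M\le\mathcal B$. The fractional regret bound holds for every realized request sequence, so Theorem 1 gives the claim. ∎

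### A.4 Proof of Theorem 2

**The scheme.** Take $G=w'$ and $y_{t,i}=\psi(x_{t,i})$. Let $\varphi$ be a nonincreasing function that equals $1$ on $(-\infty,B+2u]$ and $0$ on $[B+3u,\infty)$. Using two quadratic pieces, we can choose it so that $|\varphi'|\le2/u$ and $\varphi'$ is $(4/u^2)$-Lipschitz. For $s\in[-u,u]$, define
$$\nu_{y,s}(z)\propto\pi_y(z)\,\varphi(|z|-|y|-s).$$
By Lemma 1, the normalizing constant lies in $[\frac12,1]$. On the support, $|z|\le\mu+B+4u$, so $|z|\le K$ by (1).

We maintain that $z_t$ has law $\nu_{y_t,s_t}$ given the adversary's observations. Here $s_1=0$, and $s_t$ is a function of those observations.

In timeslot $t$, write $y=y_t$ and $s=s_t$, and let $I$ be the set of requested files. Put $\xi=Y_I$ and $Z=Y_{I^c}$. Let $s'=s_{t+1}$ be the point of $[-u,u]$ nearest to $s-\xi$, and put $\omega_t=|s-\xi-s'|\le|\xi|$.

After the batch, the posterior of the coordinates outside $I$ has density proportional to $\gamma_1$ with respect to $\pi_y$. Their law under $\nu_{y,s'}$ has density proportional to $\gamma_2$. These functions are
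$$\gamma_1=\varphi(Z+\xi-s),\qquad\gamma_2=\mathbb E_{\xi'}\,\varphi(Z+\xi'-s'),$$
where $\xi'$ has the law of $\xi$ under $\pi_y$. The update has three steps.

1. Transport the first law to the second, as described below.
2. Redraw the coordinates in $I$ from their conditional law under $\nu_{y,s'}$. This step is free.
3. Pass from $\nu_{y,s'}$ to $\nu_{y_{t+1},s'}$ by a maximal coupling.

For step 1, note that both densities depend on the coordinates outside $I$ only through $Z$. Independent bits conditioned on their sum are stochastically increasing in that sum [15]. Hence any two such conditional laws have a coupling in which one set contains the other [16]. We couple the two laws of $Z$ maximally, and then couple the sets in this nested way.

Put $v_t=\sum_{i\in I}v(y_i)$ and $U=\mathbb E\sum_tv_t$.

**Service cost.** Changing $z_i$ from $0$ to $1$ lowers $\varphi(|z|-|y|-s)$ by at most $2/u$. It has no effect unless $Y_{\{i\}^c}>B$, an event of $\pi_y$-probability at most $\delta$. Computing the covariance of $z_i$ and $\varphi$ under $\pi_y$, we get
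$$0\le y_i-\nu_{y,s}(z_i=1)\le4\delta\,v(y_i)/u.\tag{10}$$
By (2), each file is therefore present with conditional probability at least $x_{t,i}+v(y_i)/(4u)$. The expected service cost is below the fractional one by at least $U/(4u)$.

**The shift.** We have $s'^2\le(s-\xi)^2-2u\omega_t$. Under $\nu_{y,s}$ we have $\mathbb E\xi^2\le2v_t$, and (10) gives $|\mathbb E\xi|\le4\delta v_t/u$. Thus $\mathbb E(s-\xi)^2\le s^2+3v_t$. Summing over $t$ gives
$$\mathbb E\sum_t\omega_t\le\frac{3U}{2u}.\tag{11}$$

**Prefetches in step 1.** Condition on the observations before timeslot $t$. Under $\pi=\pi_y$, the variables $Z$ and $\xi$ are independent. Let $m_j=\mathbb E_Z\gamma_j$, where $\mathbb E_Z$ averages over $Z$ under $\pi$. Then $m_2\ge\frac12$, and the true law of $\xi$ has density between $m_1$ and $2m_1$ with respect to $\pi$.

Given $\xi$, the coupling inserts at most $\mathbb E_Z\big[|Z|\,|\gamma_1/m_1-\gamma_2/m_2|\big]$ files on average. We have $|m_1-m_2|\le\mathbb E_Z|\gamma_1-\gamma_2|$ and $\mathbb E_Z|Z|\le\sqrt\mu\le\frac32u$. So the expected number $P_t$ of prefetches in step 1 satisfies
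$$P_t\le2\,\mathbb E_\pi\Big[|Z|\,\Big|\gamma_1-\frac{m_1}{m_2}\gamma_2\Big|\Big]\le2\,\mathbb E_\pi\big[(|Z|+3u)\,|\gamma_1-\gamma_2|\big].$$

Compare both functions with $\varphi(Z-s')$. The function $\gamma_1$ differs from it by at most $2\omega_t/u$, and only if $Z+\xi^+>B+u$. If $\xi>u$, then $\omega_t\le\xi^2/u$. For $\gamma_2$, use Taylor's formula and $\mathbb E\xi'=0$. Together these give
$$|\gamma_1-\gamma_2|\le\frac{2\omega_t}u\mathbf 1_{\{\xi\le u,\ Z>B\}}+\frac{2\xi^2}{u^2}\mathbf 1_{\{Z+\xi^+>B\}}+\mathbb E_{\xi'}\Big[\frac{2\xi'^2}{u^2}\mathbf 1_{\{Z+\xi'^+>B\}}\Big].$$
When $\xi\le u$ we have $m_1\ge\frac12$. Hence $\mathbb E_\pi[\omega_t\mathbf 1_{\{\xi\le u\}}]\le2\,\mathbb E\omega_t$, where the last expectation is under the true law.

Next use $\mathbf 1_{\{Z>B\}}\le\beta^{Z-B}$ and $\mathbf 1_{\{Z+\xi^+>B\}}\le\beta^{Z-B}+\beta^{Z+\xi-B}$. By Lemma 1, each exponential weight turns $\pi$ into a product law multiplied by a factor of at most $\delta$. Under either product law, $Z$ and $\xi$ are independent, and
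$$\mathbb E|Z|+3u\le B+\sqrt{\mu+B}+3u\le3Lu,\qquad\mathbb E\xi^2\le(\beta+B^2/\mu)\,v_t\le5L^2v_t .$$
It follows that $P_t\le24L\delta\,\mathbb E\omega_t+240L^3\delta\,v_t/u$. By (11) and (1), the total expected cost of step 1 is at most $250\,w'L^3\delta\,U/u\le U/(4u)$. The saving in service cost pays for this.

**Prefetches in step 3.** The two unnormalized measures are at $\ell_1$ distance at most $(2+2/u)\|y_{t+1}-y_t\|_1$, and both have mass at least $\frac12$. The total variation distance between the two laws is thus at most $8\|y_{t+1}-y_t\|_1\le16\|x_{t+1}-x_t\|_1$. A failure of the coupling costs at most $w'K$. Summing over $t$ gives $32\,w'K\,\mathbb EM$. ∎

## Appendix B. Lower Bounds and Optimality Regimes

In B.1–B.3 the adversary fixes a set of *active* files. Let $\bar x\in\mathcal X$ give each active file the same fraction $\rho$ and give the other files zero. Since $\bar x$ is an average of $k$-sets, its cost is at least that of the benchmark. It therefore suffices to bound from below the mean of the *excess*
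$$\sum_t\Big(\sum_ir_{t,i}(\bar x_i-z_{t,i})+\mathrm{UC}_t\Big).$$

### B.1 Proof of Proposition 1

Take $2k$ active files, so that $\rho=\frac12$. In each phase, request a uniformly random active file, and request it once more if it was a miss.

The first request is a hit with probability $p\le K/(2k)\le\frac7{12}$. A hit on the second request requires an insertion. So the excess of a phase plus its number of insertions has mean at least $(\frac12-p)+\frac{1-p}2\ge\frac18$.

Start new phases while at least two timeslots remain. This gives at least $(T-1)/2$ phases. If one timeslot is left, a random active request contributes at least $-\frac1{12}$ on average. ∎

### B.2 Proof of Theorem 3

Let $n=R\lceil k/R\rceil$ and take $6n$ active files, so that $\rho=k/(6n)$. In each phase the adversary draws $2n$ distinct active files in uniformly random order. It requests the first $n$ of them, $R$ per timeslot, and counts the number $Y$ of hits. If $Y\ge k/6$, it also requests the other $n$ files. The phase then ends.

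Condition on the past at the start of a phase. Let $C$ be a set of exactly $K$ active files that contains all active files then in the cache. Let $X_j$ indicate that the $j$-th drawn file is in $C$, and put $X=X_1+\dots+X_n$. If the $j$-th file is requested, let $b_j$ indicate a hit. Let $P$ be the number of prefetches in the phase, and let $F$ be the number of hits on files outside $C$.

No file is requested twice in a phase, so a file counted by $F$ was prefetched earlier in the phase. Given everything before its timeslot, each requested file is uniform over at least $4n$ candidates. Hence $\mathbb EF\le2n\,\mathbb EP/(4n)$, and the expected update cost is at least $2\,\mathbb EF$.

Summing over the requested files, we have $\sum_j(X_j-b_j)+2F=\sum_j|X_j-b_j|\ge|X-Y|$. So the expected excess of the phase is at least
$$\mathbb E\Big[\sum_j(\rho-X_j)+|X-Y|\Big].$$

The first $n$ terms of the sum have total mean $-a/6$. Given the first half of the phase, the next $n$ terms, if present, have total mean $k/6-(K-X)/5=(X-k/6-a)/5$. Considering the two possible values of the indicator shows that
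$$(X-k/6)\,\mathbf 1_{\{Y\ge k/6\}}+|X-Y|\ge(X-k/6)^+ .$$
The expected excess is therefore at least $\frac15\mathbb E(X-k/6)^+-\frac{11}{30}a$.

Let $X'\le X$ count only a fixed $k$-subset of $C$. It is hypergeometric, with mean $k/6$ and variance $\sigma^2\ge\frac k6(\frac56)^2\ge k/9$. A hypergeometric variable is distributed as a sum of independent bits [17]. Its fourth central moment is thus at most $\sigma^2+3\sigma^4\le12\sigma^4$. Hölder's inequality gives, for any random variable $Q$ with finite nonzero fourth moment,
$$\mathbb E|Q|\ge(\mathbb EQ^2)^{3/2}/(\mathbb EQ^4)^{1/2}.\tag{12}$$
Hence $\mathbb E(X-k/6)^+\ge\sigma/(2\sqrt{12})\ge\sqrt k/21$. For $a\le\sqrt k/80$, each phase has expected excess at least $\sqrt k/210$.

Start new phases while at least $2n/R$ timeslots remain. This gives at least $T\min\{R,k\}/(4k)-1$ phases. Fill the remaining timeslots with random $R$-sets of active files, which contribute at least $-a/3$ on average. The bound follows because $\frac1{210}+\frac1{240}<\frac1{100}$. ∎

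### B.3 Proof of Theorem 4

Put $m=\lfloor g\rfloor$. Take $n>k$ active files, with $n$ chosen below, so that $\rho=k/n$. The adversary visits them cyclically, one per timeslot. We call $n$ consecutive visits a *sweep*.

Let $b_t$ be the hit bit of the visited file. Let $q_t$ be the conditional probability that $b_t=1$, given the adversary's observations. The adversary requests the file $m$ times if $q_t<\rho$, and once otherwise. It completes the batch with distinct, uniformly random inactive files. These produce at most $nRK/(N-n)$ expected hits per sweep, which is at most $1$ for large $N$.

Consider a sweep, and let $P$ be its number of prefetches. Each active file is visited once, so $\sum_tb_t\le K+P$.

For the analysis, use auxiliary randomness to define bits $c_t$ as follows:

- If $q_t<\rho$, let $c_t=1$ when $b_t=1$. When $b_t=0$, let $c_t=1$ with probability $(\rho-q_t)/(1-q_t)$.
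- If $q_t\ge\rho$, let $c_t=0$ when $b_t=0$. When $b_t=1$, let $c_t=1$ with probability $\rho/q_t$.

Given the earlier observations and auxiliary coins, $c_t$ has mean $\rho$ and $(c_t-b_t)^+$ has mean $(\rho-q_t)^+$. So $Q_n=\sum_tc_t$ is binomial with parameters $n$ and $k/n$, and
$$\mathbb E\sum_t(\rho-q_t)^+\ge\mathbb E\Big(Q_n-\sum_tb_t\Big)^+\ge\mathbb E(Q_n-K)^+-\mathbb EP .$$
Since $w'\ge m$, the expected excess of the sweep is at least
$$\mathbb E\sum_t(\rho-b_t)+(m-1)\,\mathbb E\sum_t(\rho-q_t)^++m\,\mathbb EP-1\ \ge\ (m-1)\,\mathbb E(Q_n-K)^+-a-1.\tag{13}$$

As $n\to\infty$, $Q_n$ converges in law to a Poisson variable $Q$ of mean $k$. From $k!\le e\,k^{k+1/2}e^{-k}$ we get, for integers $d\ge0$,
$$\Pr(Q=k+d)\ge\frac1{eu}\prod_{j=1}^d\Big(1+\frac jk\Big)^{-1}\ge\frac{e^{-(d+1)^2/(2k)}}{eu}.$$

Put $\tau=\sqrt{2\ln g}$. The hypothesis says that $0\le a\le(\tau-5)u$. In particular $\tau\ge5$ and $m-1\ge g/2$. For $a<d\le a+\lceil u\rceil$ we have $d+1\le(\tau-2)u$, and hence $\Pr(Q=k+d)\ge e^{2\tau-3}/(gu)$. Therefore
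$$(m-1)\,\mathbb E(Q-K)^+\ge\frac g2\cdot\frac{u^2}2\cdot\frac{e^{2\tau-3}}{gu}\ge\tau u\ge a+5 .$$
By Fatou's lemma, we can fix $n$ so that the right side of (13) is at least $1$. An incomplete last sweep contributes at least $-nR$. Thus $\mathrm{Reg}_T\ge\lfloor T/n\rfloor-nR$. ∎

### B.4 Proof of Theorem 6

*Upper bound.* Put $k'=k-\lceil11\sqrt k+80\rceil$. If $k'<1$, then $k$ is bounded by a universal constant, and the empty cache has regret at most $RT=O(RT/\sqrt k)$.

Otherwise, run OGD and Algorithm 1 with $k'$ in place of $k$. This uses at most $k$ slots. By Corollary 1, the regret against the best $k'$-set is $O(\sqrt{kRT})$. That set collects at least a fraction $k'/k$ of the hits of the best $k$-set. The difference between the two is at most $(1-k'/k)RT=O(RT/\sqrt k)$.

*Lower bound.* Theorem 3 gives $RT/(840\sqrt k)-\sqrt k/100$. For the other term we use the standard argument with random requests (compare [3]). Split $2k$ files into $k$ pairs. In each timeslot, choose $R$ distinct pairs at random and request a random member of each. Every policy has at most $RT/2$ expected hits.

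The difference $Q$ between the two request counts of a pair has $\mathbb EQ^2=RT/k\ge1$ and $\mathbb EQ^4\le4(RT/k)^2$. By (12), storing the more popular member of every pair gives at least $RT/2+\sqrt{kRT}/4$ expected hits. The regret is therefore at least $\sqrt{kRT}/4$. Averaging the two lower bounds proves the theorem. ∎
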